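\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{exm}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}

\title{A Short Proof of Asymptotic Normality for\\
Continuous-Time Doubly Robust Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many doubly robust estimating functions integrate one nuisance process against
another. Ying (2023) stated a model double robustness theorem and a rate double
robustness theorem for this class. We give a short proof of both, in corrected
form. Once the two nuisance estimators are replaced by their linear expansions,
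the whole estimating function is a single triple average. One orthogonality
argument then gives its influence function, and the linear and cross terms need
no separate analysis. Correction is unavoidable: the printed variance can be
wrong when one working model is misspecified, and the printed hypotheses omit
regularity conditions without which the conclusions fail. We give
counterexamples for both points. When both working models are correct, and in
the cross-fitted case, we obtain exactly the printed limits.
\end{abstract}

\section{Introduction}

A doubly robust estimator depends on two nuisance parameters and stays
consistent if either is estimated consistently. With censoring
\citep{tsiatis}, truncation \citep{wang} or continuously monitored treatment
\citep{rytgaard}, both parameters are processes in time, joined by a Stieltjes
integral. Ying \citep{ying} proposed a common framework for these problems, with
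two main results. Theorem 1 there concerns asymptotically linear nuisance
estimators fitted on the full sample (model double robustness). Theorem 2
concerns cross-fitted estimators (rate double robustness).

The argument in \citep{ying} splits the estimating function into seven terms.
For Theorem 1, three of them require variance calculations, and the one that is
written out is a sum over six indices. The closest related result is that of
Wang, Ying and Xu \citep{wang} for left truncation, where the equation is linear
in the target parameter. They describe their proof as using concentration
inequalities for consistency and $U$-statistic asymptotics for normality. Luo
and Xu \citep{luo} treat a cross-fitted estimator of a hazard ratio.

In this note we prove the model doubly robust theorem without that splitting.
Each linearized nuisance estimator, \emph{including its limit}, is a sample
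mean. By bilinearity the estimating function is then one $V$-statistic, which we
project once. Projection is due to Hoeffding \citep{hoeffding}, and Newey and
McFadden \citep[Section 8]{newey} apply it to the linear term of a two-step
estimator. Our contribution is to apply it to the entire estimating function,
and we prove the case we need. For the cross-fitted theorem we use the usual
conditioning argument \citep{chernozhukov,ying} and claim only a shorter
presentation.

Neither theorem of \citep{ying} is true exactly as printed, so we prove
corrected statements. First, the variance in Theorem 1 omits the effect of
fitting the correct model when the other model is wrong. This effect is well
known in other settings \citep{tsiatis,shooksa}, and our proof produces the
missing term. Second, some hypotheses must be supplied or made precise. These are
the usual identification and moment conditions, and five further points, each of
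which we justify by a counterexample. We keep the full class of estimating
functions, including vector parameters, approximate roots and functions that are
not smooth in the parameter.

Section \ref{sec:setup} sets up the estimating equations. Sections
\ref{sec:model} and \ref{sec:rate} state the two theorems, and Section
\ref{sec:dis} compares the proofs. Appendix \ref{app:proofs} contains the
proofs. Appendix \ref{app:counter} collects counterexamples, on which the proofs
do not depend.

\section{Continuous-Time Doubly Robust Estimating Equations}\label{sec:setup}

\subsection{The Class of Estimating Equations}

Let $O_1,\dots,O_n$ be i.i.d.\ with law $P$ and empirical measure $\Pn$. A
process is a function $f(o,t)$ of an observation and a time $t\in[0,\infty]$.
The operators $P$ and $\Pn$ act on $o$ with fitted quantities held fixed, while
$\E$ averages over everything. Suprema are assumed measurable. For an
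$\mathbb{R}^d$-valued process $h$ and a real process $q$, put
\[
  \Xi(h,q)=h(\infty)q(\infty)-\int_0^\infty h(t)\,dq(t).
\]
As in \citep{ying}, the integrals that occur are assumed to exist pathwise in
the Riemann--Stieltjes sense.

The true nuisance processes are $H(\theta)$ and $Q$, where
$\theta\in\Theta\subset\mathbb{R}^d$ has true value $\theta_0$. An omitted
argument $\theta$ always means $\theta_0$. The terminal value of $H(\theta)$ is
known and is shared by its estimators. Population double robustness says that
\begin{equation}\label{eq:dr}
  P\,\Xi(h,Q)=P\,\Xi(H,q)=0
\end{equation}
for all candidate processes $h$ and $q$. We apply it only to the truth, the
fitted processes, their limits, and the processes $h_y,q_y$ of Section
\ref{sec:model}. Given estimators $\hat H(\theta)$ and $\hat Q$, let
$\hat\theta$ satisfy
\begin{equation}\label{eq:ee}
  U_n(\hat\theta)=o_p(n^{-1/2}),\qquad\text{where}\quad
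  U_n(\theta)=\Pn\,\Xi\{\hat H(\theta),\hat Q\}.
\end{equation}

We need only one fact about the integral. Along a fixed sequence of partitions
$0=t_0<\dots<t_M=\infty$, $\Xi(h,q)$ is the limit of
\begin{equation}\label{eq:sums}
\begin{split}
  &h(\infty)q(\infty)-\sum_{m=1}^M h(t_{m-1})\{q(t_m)-q(t_{m-1})\}\\
  &\qquad=h(0)q(0)+\sum_{m=1}^M q(t_m)\{h(t_m)-h(t_{m-1})\}.
\end{split}
\end{equation}
Write $|f|_{\sup}=\sup_t|f(t)|$, and let $|f|_{\TV}$ be $|f(0)|$ plus the total
variation of the path, so that $|f|_{\sup}\le|f|_{\TV}$. The two sides of
\eqref{eq:sums} show that $\Xi$ is bilinear and that
\begin{equation}\label{eq:path}
  |\Xi(h,q)|\le 2\min\{|h|_{\sup}|q|_{\TV},\ |h|_{\TV}|q|_{\sup}\}.
\end{equation}
The sums \eqref{eq:sums} obey the same bound. With
$\|f\|_{\sup}=(\Pn|f|_{\sup}^2)^{1/2}$ and
$\|f\|_{\TV}=(\Pn|f|_{\TV}^2)^{1/2}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:emp}
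  |\Pn\Xi(h,q)|\le 2\min\{\|h\|_{\sup}\|q\|_{\TV},\ \|h\|_{\TV}\|q\|_{\sup}\}.
\end{equation}
By Markov's inequality, a rate in the $L^2$ norms of \citep{ying}, taken at a
randomly chosen sample point, implies the same rate in probability for these
norms. The norms must be taken at sample points; see Example \ref{ex:loop}(b).

\subsection{Assumptions Common to Both Estimators}

Let $H_*(\theta)$ and $Q_*$ denote the limits of the nuisance estimators, and
set
\[
  \psi_\theta=\Xi\{H_*(\theta),Q_*\},\qquad \psi=\psi_{\theta_0},\qquad
  \Delta_n(\theta)=U_n(\theta)-\Pn\psi_\theta .
\]

\begin{assump}[Donsker and identification]\label{as:z}
(a) For some $\delta>0$ the class
$\{\psi_\theta-\psi:|\theta-\theta_0|<\delta\}$ is $P$-Donsker, and
$P|\psi_\theta-\psi|^2\to0$ as $\theta\to\theta_0$.

(b) We have $\sup_\theta|(\Pn-P)\psi_\theta|=o_p(1)$, and
$\inf_{|\theta-\theta_0|\ge\epsilon}|P\psi_\theta-P\psi|>0$ for every
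$\epsilon>0$. The map $\theta\mapsto P\psi_\theta$ has a nonsingular derivative
$J$ at $\theta_0$.
\end{assump}

Part (a) is Assumption 1 of \citep{ying}, placed at the limiting processes,
which is where that paper applies it. Part (b) lists the standard conditions for
a $Z$-estimator with known nuisance parameters, which are left unstated there.

\begin{assump}[Uniform convergence]\label{as:conv}
We have
\[
  \sup_\theta\|\hat H(\theta)-H_*(\theta)\|_{\sup}+\|\hat Q-Q_*\|_{\sup}=o_p(1),
  \qquad
  \sup_\theta\|H_*(\theta)\|_{\TV}+\|Q_*\|_{\TV}=O_p(1),
\]
and at least one of $\|\hat Q\|_{\TV}$ and
$\sup_\theta\|\hat H(\theta)\|_{\TV}$ is $O_p(1)$.
\end{assump}

Relative to Assumption 2 of \citep{ying}, this makes uniformity in $\theta$
explicit and bounds the variation of one estimator. Consistency can fail if
either is omitted (Examples \ref{ex:spike} and \ref{ex:loop}(a)).

\begin{assump}[Stability in $\theta$]\label{as:stab}
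$\Delta_n(\hat\theta)-\Delta_n(\theta_0)=o_p(n^{-1/2}+|\hat\theta-\theta_0|)$.
\end{assump}

The proofs in \citep{ying} bound $\Delta_n$ at a fixed parameter value and then
use the bound at the estimator. Assumption \ref{as:stab} is what permits this
step. It does not follow from the other hypotheses (Example \ref{ex:osc}). Nor
can it be weakened: given the other hypotheses, it is necessary for the linear
representations in Theorems \ref{thm:mdr} and \ref{thm:rdr} (Lemma
\ref{lem:z}). It says nothing about $\Delta_n(\theta_0)$, the effect of nuisance
estimation that those theorems determine.

To check it, put $D_\theta=H_*(\theta)-H_*$ and
$\hat D_\theta=\hat H(\theta)-\hat H$, so that
\[
  \Delta_n(\theta)-\Delta_n(\theta_0)
  =\Pn\Xi(\hat D_\theta-D_\theta,\hat Q)+\Pn\Xi(D_\theta,\hat Q-Q_*).
\]
Suppose that $\hat\theta$ is consistent and that Assumption \ref{as:conv} holds
with $\|\hat Q\|_{\TV}=O_p(1)$. This identity and \eqref{eq:emp} give Assumption
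\ref{as:stab} in each of the following cases.
\begin{enumerate}
\item \emph{Means.} Here $\hat D_\theta=D_\theta=\theta_0-\theta$ and
$\hat Q(0)=Q_*(0)$. The difference is identically zero, since $\Xi(c,q)=cq(0)$
for a constant $c$.
\item \emph{Smooth equations.} Uniformly near $\theta_0$,
$\|D_\theta\|_{\TV}\le O_p(1)|\theta-\theta_0|$ and
$\|\hat D_\theta-D_\theta\|_{\sup}\le o_p(1)|\theta-\theta_0|$.
\item \emph{Possibly nonsmooth equations with root-$n$ fits.} Here
$\|\hat Q-Q_*\|_{\sup}=O_p(n^{-1/2})$, $\|D_{\hat\theta}\|_{\TV}=o_p(1)$ and
$\|\hat D_{\hat\theta}-D_{\hat\theta}\|_{\sup}=o_p(n^{-1/2})$.
\end{enumerate}

\subsection{Why does one expansion suffice?}

When the nuisance estimators are asymptotically linear, an observation enters
$U_n(\theta_0)$ in three ways. It is a point of evaluation, it contributes to
$\hat H$, and it contributes to $\hat Q$. Each role is an average over the
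sample, so up to negligible remainders $U_n(\theta_0)$ is an average over
triples. Its projection has one term for each role. Double robustness is needed
only to center the result and to decide which of the terms vanish.

\section{Model Double Robustness}\label{sec:model}

In this section $\hat H$ and $\hat Q$ are fitted on the full sample, and
$\hat\theta_{\mathrm{MDR}}$ denotes a solution of \eqref{eq:ee}.

\subsection{Assumptions}

Let the processes $\xi_{h,y}$ and $\xi_{q,y}$ be the influence of an observation
$y$ on the two fits. For each $(o,t)$ they have mean zero when $y\sim P$. Define
\[
  h_y=H_*+\xi_{h,y},\qquad q_y=Q_*+\xi_{q,y},\qquad
  \bar h=\frac1n\sum_{j=1}^n h_{O_j},\qquad
  \bar q=\frac1n\sum_{k=1}^n q_{O_k}.
\]
The remainders of the expansions are $r_h=\hat H-\bar h$ and
$r_q=\hat Q-\bar q$. Finally, let
\[
  K(x,y,z)=\Xi(h_y,q_z)(x).
\]

\begin{assump}[Asymptotic linearity]\label{as:lin}
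We have $\E|K(O_1,O_2,O_3)|^2<\infty$. The following hold either as written or
with the roles of $(\hat H,h,r_h)$ and $(\hat Q,q,r_q)$ exchanged:
\begin{enumerate}
\item[(a)] $\|r_h\|_{\sup}+\|r_q\|_{\sup}=o_p(n^{-1/2})$;
\item[(b)] $\|r_q\|_{\TV}=o_p(n^{-1/2})$ or $\|\hat H\|_{\TV}=O_p(1)$;
\item[(c)] $\E|h_{O_j}(O_1)|_{\sup}^2+\E|q_{O_j}(O_1)|_{\TV}^2<\infty$ for
$j=1,2$.
\end{enumerate}
\end{assump}

Part (a) and the first option in (b) are Assumption 3 of \citep{ying}, weakened
to convergence in probability. That paper states no moment conditions on the
influence processes, although its use of Chebyshev's inequality requires second
moments.

\subsection{Main Result}

\begin{thm}\label{thm:mdr}
Suppose that Assumptions \ref{as:z} and \ref{as:conv} hold, and that $H_*=H$ or
$Q_*=Q$. Then $\hat\theta_{\mathrm{MDR}}\to\theta_0$ in probability. If
Assumptions \ref{as:stab} and \ref{as:lin} also hold, then
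\[
  J\sqrt n(\hat\theta_{\mathrm{MDR}}-\theta_0)
  =-\sqrt n\,\Pn\varphi+o_p(1)\ \to\ \cN(0,P\varphi\varphi^\top)
\]
in distribution, where
\[
  \varphi=\psi+\alpha+\beta,\qquad
  \alpha(y)=P\,\Xi(h_y,Q_*),\qquad \beta(z)=P\,\Xi(H_*,q_z).
\]
Moreover, $\alpha=0$ if $Q_*=Q$, and $\beta=0$ if $H_*=H$. In particular, if both
models are correct, the limiting variance is $P\psi\psi^\top$.
\end{thm}

\subsection{Discussion and Implications}

The second option in Assumption \ref{as:lin}(b) asks for no convergence in total
variation, which is convenient for step-function estimators. A relaxation of
this kind already appears in \citep{wang}, where one remainder need only be
$o(1)$ in total variation.

Theorem 1 of \citep{ying} asserts the variance $P\psi\psi^\top$ even when only
one model is correct. This fails in the simplest missing data problem.

\begin{exm}[The extra term is needed]\label{ex:var}
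Let $O=(X,R,Y)$ have independent components, uniform on $(0,1)$, $\{0,1\}$ and
$\{-1,1\}$ respectively, and let $\Theta=[-4,4]$. For a function $m$ and a number
$w$, consider the processes
\[
  m(X)\ind(t<2)+Y\ind(t\ge2)-\theta
  \qquad\text{and}\qquad
  \ind(t<1)+wR\,\ind(t\ge1).
\]
They give $\Xi=m(X)+wR\{Y-m(X)\}-\theta$. The truth is $m=0$, $w=2$,
$\theta_0=0$. Identity \eqref{eq:dr} holds, and $J=-1$.

Take the misspecified fit $\hat m=1$ and the consistent fit $\hat w=4-4\Pn R$.
Since $\hat w-2=-4\Pn(R-\frac12)$, both remainders are zero, and all hypotheses
of Theorem \ref{thm:mdr} and of \citep[Theorem 1]{ying} hold. The root is
\[
  \hat\theta=4(1-\Pn R)\,\Pn(RY)+(1-2\Pn R)^2=2\Pn(RY)+O_p(n^{-1}),
\]
so $\sqrt n\,\hat\theta\to\cN(0,2)$. However, $\psi=2RY+1-2R$ has $P\psi^2=3$.
Theorem \ref{thm:mdr} gives $\beta=2R-1$ and $\varphi=2RY$, in agreement with the
direct calculation.
\end{exm}

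\section{Rate Double Robustness}\label{sec:rate}

In this section both nuisance estimators are consistent, so that
$H_*(\theta)=H(\theta)$ and $Q_*=Q$. They need not be asymptotically linear.

\subsection{Estimator Construction and Cross-Fitting}

Fix $L\ge2$. Independently of the data, divide the indices into folds
$\cI_1,\dots,\cI_L$. Let $\hat H^{(-l)}(\theta)$ and $\hat Q^{(-l)}$ be fitted
without fold $l$. At an observation in fold $l$, the symbols $\hat H(\theta)$ and
$\hat Q$ now stand for these fits. With this convention Section \ref{sec:setup}
applies unchanged, and $\hat\theta_{\mathrm{RDR}}$ denotes a solution of
\eqref{eq:ee}.

\subsection{Assumptions}

Write $a_l=\hat H^{(-l)}-H$ and $b_l=\hat Q^{(-l)}-Q$.

\begin{assump}[Uniform consistency]\label{as:l2}
For each $l$, $\E P(|a_l|_{\sup}^2+|b_l|_{\sup}^2)\to0$. For some constant $C$,
$|H|_{\TV}\le C$ and $|Q|_{\TV}\le C$ almost surely.
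\end{assump}

\begin{assump}[Rate condition]\label{as:rate}
For each $l$, $\E P\left|\int_0^\infty a_l\,db_l\right|=o(n^{-1/2})$.
\end{assump}

These are Assumptions 4 and 5 of \citep{ying} in the form used by the proof
there. The variation bound appears only in that proof, explicitly for $Q$ and by
symmetry for $H$. So does the absolute value in the rate condition, which cannot
be omitted (Example \ref{ex:loop}(c)).

\subsection{Main Result}

\begin{thm}\label{thm:rdr}
Suppose that Assumptions \ref{as:z} and \ref{as:conv} hold with the true
processes as limits. Then $\hat\theta_{\mathrm{RDR}}\to\theta_0$ in probability.
If Assumptions \ref{as:stab}, \ref{as:l2} and \ref{as:rate} also hold, then
\[
  J\sqrt n(\hat\theta_{\mathrm{RDR}}-\theta_0)
  =-\sqrt n\,\Pn\psi+o_p(1)\ \to\ \cN(0,P\psi\psi^\top)
\]
in distribution, where $\psi=\Xi(H,Q)$.
\end{thm}

In both theorems Assumption \ref{as:conv} serves only to prove consistency. It
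can be dropped for a solution already known to be consistent.

\section{Discussion}\label{sec:dis}

The simplification comes from keeping the limits inside the averages $\bar h$ and
$\bar q$. Subtracting them first creates a leading term, two linear terms and a
cross term, called $\mathcal T_5$, $\mathcal T_2$, $\mathcal T_3$ and
$\mathcal T_1$ in \citep{ying}. Each then needs its own analysis, and the
behavior of the linear terms depends on which model is correct. This is where the
printed variance goes wrong, since $\mathcal T_2$ and $\mathcal T_3$ need not
both be negligible. The kernel $K$ handles the four terms together, in the same
way under either misspecification.

The remaining steps are also short. Inequality \eqref{eq:emp} disposes of the
linearization remainders, and it gives consistency of both estimators with no
concentration inequality. Continuous time enters only through \eqref{eq:sums}
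and the bound it implies. Beyond elementary probability, the proofs use the
central limit theorem and the equicontinuity that comes with the Donsker
assumption.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Reduction to the True Parameter}

We use the following standard fact \citep[Lemma 19.24]{vdv}. If random functions
$f_n$ belong to a fixed $P$-Donsker class and $P|f_n|^2\to0$ in probability, then
$(\Pn-P)f_n=o_p(n^{-1/2})$.

\begin{lem}\label{lem:z}
Suppose that $P\psi=0$ and that Assumptions \ref{as:z} and \ref{as:conv} hold.
Then $\hat\theta\to\theta_0$ in probability. If also
$U_n(\theta_0)=O_p(n^{-1/2})$, then Assumption \ref{as:stab} is equivalent to
\begin{equation}\label{eq:rep}
  J(\hat\theta-\theta_0)=-U_n(\theta_0)+o_p(n^{-1/2}).
\end{equation}
\end{lem}

\begin{proof}
By bilinearity,
\begin{align*}
  \Delta_n(\theta)
  &=\Pn\Xi\{\hat H(\theta)-H_*(\theta),\hat Q\}
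    +\Pn\Xi\{H_*(\theta),\hat Q-Q_*\}\\
  &=\Pn\Xi\{\hat H(\theta)-H_*(\theta),Q_*\}
    +\Pn\Xi\{\hat H(\theta),\hat Q-Q_*\}.
\end{align*}
Apply \eqref{eq:emp} to the first line if $\|\hat Q\|_{\TV}=O_p(1)$, and to the
second otherwise. This gives $\sup_\theta|\Delta_n(\theta)|=o_p(1)$. Hence
$P\psi_{\hat\theta}=U_n(\hat\theta)-\Delta_n(\hat\theta)
-(\Pn-P)\psi_{\hat\theta}=o_p(1)$, and Assumption \ref{as:z}(b) yields
consistency.

Put $\rho_n=n^{-1/2}+|\hat\theta-\theta_0|$. The fact quoted above and the
differentiability of $P\psi_\theta$ give
$\Pn(\psi_{\hat\theta}-\psi)=J(\hat\theta-\theta_0)+o_p(\rho_n)$. Thus
\eqref{eq:ee} becomes
\[
  U_n(\theta_0)+J(\hat\theta-\theta_0)
  +\{\Delta_n(\hat\theta)-\Delta_n(\theta_0)\}=o_p(\rho_n).
\]
If the term in braces is $o_p(\rho_n)$, invertibility of $J$ gives
$\rho_n=O_p(n^{-1/2})$, and \eqref{eq:rep} follows. Conversely, \eqref{eq:rep}
forces that term to be $o_p(\rho_n)$.
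\end{proof}

In both theorems $P\psi=0$ by \eqref{eq:dr}, so consistency is proved. By Lemma
\ref{lem:z} and the central limit theorem, it remains to write $U_n(\theta_0)$,
up to $o_p(n^{-1/2})$, as the sample mean of the stated influence function, and
to check that this function is centered and square integrable.

\subsection{Proof of Theorem \ref{thm:mdr}}

The bounds \eqref{eq:path} and \eqref{eq:emp} are symmetric in the two
processes, so we may take Assumption \ref{as:lin} as written.

\emph{Step 1: pass to a triple average.} By part (c) and convexity,
$\|\bar h\|_{\sup}$ and $\|\bar q\|_{\TV}$ have bounded second moments. By part
(a), $\|\hat H\|_{\sup}=O_p(1)$ as well. Therefore \eqref{eq:emp}, with parts (a)
and (b), gives
\[
  U_n(\theta_0)-\Pn\Xi(\bar h,\bar q)
  =\Pn\Xi(r_h,\bar q)+\Pn\Xi(\hat H,r_q)=o_p(n^{-1/2}).
\]
Put $g(x,y,z)=K(x,y,z)-\psi(x)-\alpha(y)-\beta(z)$. By bilinearity,
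\begin{equation}\label{eq:V}
  \Pn\Xi(\bar h,\bar q)=\frac1{n^3}\sum_{i,j,k}K(O_i,O_j,O_k)
  =\Pn\varphi+\frac1{n^3}\sum_{i,j,k}g(O_i,O_j,O_k).
\end{equation}

\emph{Step 2: project.} Integrating $K(x,y,z)$ over $y$ replaces $h_y$ by $H_*$,
and integrating over $z$ replaces $q_z$ by $Q_*$. This is immediate for the
finite sums \eqref{eq:sums}, and it passes to the limit because they are
dominated by the integrable function $2|h_y(x)|_{\sup}|q_z(x)|_{\TV}$. So
$\psi(O_1)$, $\alpha(O_2)$ and $\beta(O_3)$ are the conditional means of
$K(O_1,O_2,O_3)$ given $O_1$, $O_2$ and $O_3$ respectively. Each is therefore
square integrable with mean $P\psi=0$, and $g$ integrates to zero over any two of
its arguments.

In the last sum of \eqref{eq:V}, at most $3n^2$ triples have a repeated index.
Their terms have bounded first moments by \eqref{eq:path} and part (c), so they
contribute $O_p(n^{-1})$. Now take two triples, each with distinct entries, that
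share at most one index. Given the shared observation, if there is one, their
terms are independent and centered. They are therefore orthogonal. A given triple
shares two or more indices with at most $18n$ triples, so
\[
  \E\Bigl|\frac1{n^3}\sum_{i,j,k\ \mathrm{distinct}}g(O_i,O_j,O_k)\Bigr|^2
  \le\frac{18}{n^2}\,\E|g(O_1,O_2,O_3)|^2 .
\]
Hence $U_n(\theta_0)=\Pn\varphi+o_p(n^{-1/2})$, as required. The assertions that
$\alpha$ or $\beta$ vanishes are instances of \eqref{eq:dr}. \qed

\subsection{Proof of Theorem \ref{thm:rdr}}

Let $f_l=\Xi(a_l,Q)+\Xi(H,b_l)$. Since $a_l(\infty)=0$,
\[
  \Xi(\hat H^{(-l)},\hat Q^{(-l)})-\psi=f_l-\int_0^\infty a_l\,db_l .
\]
We have $Pf_l=0$ by \eqref{eq:dr}, and
$|f_l|\le2C(|a_l|_{\sup}+|b_l|_{\sup})$ by \eqref{eq:path}. Given the folds and
the fits $\hat H^{(-l)},\hat Q^{(-l)}$, the variables $f_l(O_i)$, $i\in\cI_l$,
are independent and centered. By Assumptions \ref{as:l2} and \ref{as:rate},
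\[
  \E\Bigl|\frac1{\sqrt n}\sum_{i\in\cI_l}
  \{\Xi(\hat H^{(-l)},\hat Q^{(-l)})-\psi\}(O_i)\Bigr|
  \le(\E P|f_l|^2)^{1/2}+\sqrt n\,\E P\Bigl|\int_0^\infty a_l\,db_l\Bigr|\to0 .
\]
Summing over the $L$ folds gives $U_n(\theta_0)=\Pn\psi+o_p(n^{-1/2})$. Finally,
$\psi$ is centered and $|\psi|\le2C^2$. \qed

\section{Counterexamples}\label{app:counter}

All examples use the model of Example \ref{ex:var}, in which Assumption
\ref{as:z} holds. The fits in Examples \ref{ex:osc}, \ref{ex:spike} and
\ref{ex:loop}(a) do not depend on the sample, so cross-fitting makes no
difference to them.

\begin{exm}[Stability in $\theta$]\label{ex:osc}
Let $\epsilon=n^{-1/4}$ and $\hat w=2$. Put
$\hat m(X;\theta)=2\epsilon\cos\{X/(\theta-\epsilon)\}$ for $\theta>\epsilon$,
and $\hat m=0$ otherwise. The error in $\hat H$ is at most $2\epsilon$ and
vanishes at $\theta_0$, and $\hat Q=Q$. So every assumption of this note other
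than Assumption \ref{as:stab} holds. The hypotheses of \citep[Theorem 2]{ying}
also hold, uniformly in $\theta$. For $\theta>\epsilon$,
\[
  U_n(\theta)=2\Pn(RY)-\theta
  +2\epsilon\,\Pn\bigl[(1-2R)\cos\{X/(\theta-\epsilon)\}\bigr].
\]
Almost surely $X_1,\dots,X_n$ are linearly independent over $\mathbb{Q}$.
Kronecker's theorem \citep[Chapter XXIII]{hardy} then says that, for every $T$,
the vectors $(\omega X_1,\dots,\omega X_n)$ with $\omega>T$ are dense modulo
$2\pi$. As $\theta\downarrow\epsilon$, the upper and lower limits of
$U_n(\theta)$ are therefore $2\Pn(RY)+\epsilon$ and $2\Pn(RY)-3\epsilon$. With
probability tending to one these have opposite signs, and $U_n$ has a root in
$(\epsilon,2\epsilon]$. The largest such root is consistent, but
$\sqrt n\,\hat\theta\to\infty$.
\end{exm}

\begin{exm}[Uniformity in $\theta$]\label{ex:spike}
Let $\hat w=2$ and $\hat m(X;\theta)=(n/2)\ind(X=\theta)$. For each $\theta$ the
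error is zero almost surely. Thus Assumptions 2 and 4 of \citep{ying} hold, as
the latter takes the supremum over $\theta$ outside the expectation. If $R_i=0$,
then $U_n(X_i)=2\Pn(RY)+\frac12-X_i$. The points $X_i$ with $R_i=0$ have maximal
spacing $O_p(n^{-1}\log n)$. Hence one of them solves \eqref{eq:ee} and tends to
$\frac12\ne\theta_0$.
\end{exm}

\begin{exm}[Three conditions on the cross term]\label{ex:loop}
Let $N$ be a positive integer. On $[3,4]$ put $a(t)=A\{1-\cos(2\pi Nt)\}$ and
$b(t)=B\sin(2\pi Nt)$, and let both vanish elsewhere. Take
$\hat H(\theta)=H(\theta)+a$ and $\hat Q=Q+b$. Then
$\Xi(a,Q)=\Xi\{H(\theta),b\}=0$, so \eqref{eq:dr} holds for these fits, while
$\Xi(a,b)=\pi NAB$. The root is $\hat\theta=2\Pn(RY)+\pi N\,\Pn(AB)$.
\begin{enumerate}
\item[(a)] \emph{Bounded variation.} With $N=n$ and $A=B=n^{-1/2}$, both errors
tend to zero uniformly, yet $\hat\theta\to\pi$.
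\item[(b)] \emph{Norms at sample points.} With $N=1$ and
$A=B=\ind(X\in\{X_1,\dots,X_n\})$, both errors vanish almost surely at an
independent observation, yet the full-sample root tends to $\pi$.
\item[(c)] \emph{The absolute value.} Use three equal folds, $N=1$ and
$B=n^{-1/8}$. In fold $l$ let $A=n^{-1/8}Y_j$, where $j$ is the least index
outside that fold. Then $\E P\int a_l\,db_l=0$, so the rate condition printed in
\citep{ying} holds. But $|\Pn(AB)|\ge n^{-1/4}/3$, and so
$\sqrt n\,|\hat\theta|\to\infty$ in probability.
\end{enumerate}
\end{exm}

\begin{thebibliography}{11}

\bibitem{chernozhukov}
Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W.
and Robins, J. (2018). Double/debiased machine learning for treatment and
structural parameters. \emph{The Econometrics Journal} \textbf{21} C1--C68.

\bibitem{hardy}
Hardy, G. H. and Wright, E. M. (1979). \emph{An Introduction to the Theory of
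Numbers}, 5th ed. Oxford University Press.

\bibitem{hoeffding}
Hoeffding, W. (1948). A class of statistics with asymptotically normal
distribution. \emph{The Annals of Mathematical Statistics} \textbf{19} 293--325.

\bibitem{luo}
Luo, J. and Xu, R. (2022). Doubly robust inference for hazard ratio under
informative censoring with machine learning. arXiv:2206.02296.

\bibitem{newey}
Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis
testing. In \emph{Handbook of Econometrics} \textbf{4} 2111--2245. Elsevier.

\bibitem{rytgaard}
Rytgaard, H. C., Gerds, T. A. and van der Laan, M. J. (2022). Continuous-time
targeted minimum loss-based estimation of intervention-specific mean outcomes.
\emph{The Annals of Statistics} \textbf{50} 2469--2491.

\bibitem{shooksa}
Shook-Sa, B. E., Zivich, P. N., Lee, C., Xue, K., Ross, R. K., Edwards, J. K.,
Stringer, J. S. A. and Cole, S. R. (2024). Double robust variance estimation
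with parametric working models. arXiv:2404.16166.

\bibitem{tsiatis}
Tsiatis, A. A. (2006). \emph{Semiparametric Theory and Missing Data}. Springer.

\bibitem{vdv}
van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University
Press.

\bibitem{wang}
Wang, Y., Ying, A. and Xu, R. (2024). Doubly robust estimation under
covariate-induced dependent left truncation. \emph{Biometrika} \textbf{111}
789--808. arXiv:2208.06836.

\bibitem{ying}
Ying, A. (2023). Asymptotic theory for doubly robust estimators with
continuous-time nuisance parameters. arXiv:2302.06739.

\end{thebibliography}

\end{document}
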